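\documentclass[12pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\w}{{\bf w}}
\newcommand{\bu}{{\bf u}}
\newcommand{\sgn}{{\sf sign}}

\begin{document}
\title{The Minimax Convergence Rate of One-Bit Over-the-Air Federated Edge Learning under Unknown Signal Misalignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-bit \emph{over-the-air federated edge learning} (Air-FEEL), $K$ devices send binary symbols that are superposed with imperfectly aligned gains. The convergence bound of Liu \emph{et al.} for error-feedback one-bit aggregation has a floor caused by this misalignment. We remove the floor and determine what misalignment costs. The gains are unknown. They consist of a fading part with root-mean-square misalignment $\rho$ and a distortion part of mean size $\delta$ that may depend adversarially on the symbols. Whenever $\rho+\delta<1$, a restarted error-feedback scheme reduces the average squared gradient norm of a smooth nonconvex loss in $T$ rounds to order
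\[
\sigma\sqrt{\frac{\delta+1/K}{T}}+\frac{(\nu\sigma^4)^{1/5}}{T^{3/5}}+\frac{1+\nu}{T},\qquad \nu=\frac{\rho^2}{K}+\frac{\sigma_z^2}{K^2},
\]
where $\sigma^2$ and $\sigma_z^2$ are the gradient and channel noise variances. The last term carries a logarithmic factor, which is bounded for every fixed $\rho>0$. We prove that no one-bit scheme improves any of the three terms in high dimension, and that convergence is impossible if $\rho+\delta\ge1$. The upper bound is dimension-free and needs neither bounded gradients nor a contractive quantizer. Both bounds extend to heavy-tailed gradient noise.
\end{abstract}

\begin{IEEEkeywords}
Over-the-air computation, federated learning, error feedback, signal misalignment, minimax rate.
\end{IEEEkeywords}

\section{Introduction}
Air-FEEL uses the superposition of radio signals to aggregate the updates of many devices in one transmission. Its one-bit version is attractive because it runs on ordinary digital modulators. Zhu \emph{et al.} \cite{obda} introduced \emph{one-bit broadband digital aggregation} (OBDA), based on gradient signs and majority voting. Liu \emph{et al.} \cite{liu} added the error feedback of \cite{ef} and called the result EFOBDA.

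The main theorem of \cite{liu} bounds the average squared gradient norm of EFOBDA in terms of the gains $a_k^{(t)}$ that remain after power control. For every choice of its free parameters, that bound is at least
\begin{equation}\label{eq:floor}
G\Big(\frac{Lq}{T}\sum_t\Big(\frac1K\sum_k a_k^{(t)}-1\Big)^2\Big)^{1/2},
\end{equation}
as the AM--GM inequality applied to its second and fourth terms shows. Here $q$ is the dimension, $L$ the smoothness constant and $G^2$ a bound on the second moment of the stochastic gradients. The guarantee thus has a floor that grows with the model. It also assumes that the sign map is contractive, which fails for small inputs, since $\|\sgn({\bf v})-{\bf v}\|\to\sqrt q$ as ${\bf v}\to{\bf 0}$.

Later work removed the fading-induced floor for analog transmission. AirFL-Mem \cite{mem} combines channel inversion with long-term memory. NCAirFL \cite{nc} uses non-coherent detection with known large-scale gains. Both assume gradients with bounded second moment and fading that is independent across rounds, and in both bounds the channel enters the leading $T^{-1/2}$ term. FedOAG \cite{oag} reaches the rate $T^{-1/2}$ using instantaneous channel knowledge and separately reported update norms. These three papers also allow heterogeneous data and local steps, which we do not treat. Lower bounds for the Gaussian multiple access channel are given in \cite{jha} for convex losses and aligned gains.

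Gains that depend on the symbols are related to Byzantine faults. With a fixed faulty fraction $\varphi$ and individually received real vectors, the rate $\sigma\sqrt{(\varphi+1/K)/T}$ is achievable \cite{history}, and it is optimal among methods built on robust aggregators \cite{shi}. Changing faulty sets are studied in \cite{dorfman,xiangsu}. For one-bit messages, the recent analysis of majority voting in \cite{paz} has no $1/K$ variance reduction, and it leaves open whether such a reduction survives adversarial workers.

This paper determines the best rate that one-bit Air-FEEL can guarantee under unknown misalignment, for the learning model and the error criterion of \cite{liu}. The contributions are as follows.
\begin{itemize}
\item {\bf Convergence without a floor:} Theorem~\ref{th:up} gives a dimension-free guarantee for a new error-feedback scheme. It allows fading that is frequency selective and correlated across devices and rounds, together with adversarial distortion. Fading and channel noise enter only at order $T^{-3/5}$, so they disappear from the leading term.
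\item {\bf A matching lower bound:} Theorem~\ref{th:low} applies to all one-bit schemes, with arbitrary coding, memory and downlink feedback. It matches Theorem~\ref{th:up} jointly in the accuracy, the number of devices, both noise levels and both kinds of misalignment, apart from one additive logarithm. In particular, the exponent $3/5$ is exact. To our knowledge this characterization is new.
\end{itemize}

\emph{Organization}: Section II gives the model. Section III describes and analyzes the scheme. Section IV shows its optimality, and Section V concludes. The proofs are in the Appendix.

\section{System Model}
\subsection{Learning Model}
A server and $K$ devices minimize $F:\mathbb R^q\to\mathbb R$, starting from $\w^{(1)}={\bf 0}$. In round $t$ the server broadcasts $\w^{(t)}$ over a noiseless downlink, and device $k$ draws one stochastic gradient ${\bf g}_k^{(t)}$ at that point. The error after $T$ rounds is
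\[
\mathcal E_T=\frac1T\sum_{t=1}^T\E\|\nabla F(\w^{(t)})\|^2 .
\]

\subsection{Communication Model}
In each round device $k$ sends $q$ BPSK symbols $x_k^{(t)}[i]\in\{-1,1\}$, and the server observes
\begin{equation}\label{eq:mac}
y^{(t)}[i]=\sum_{k=1}^K a_k^{(t)}[i]\,x_k^{(t)}[i]+z^{(t)}[i],\qquad i=1,\dots,q,
\end{equation}
with independent noise $z^{(t)}[i]\sim\mathcal N(0,\sigma_z^2)$. The real gain $a_k^{(t)}[i]$ is the in-phase part of the product of the channel and power-control coefficients. The power-control policy and its power constraint are therefore absorbed in the gain, and $a\equiv1$ means perfect alignment.

A \emph{one-bit scheme} is any protocol of the following form. A device computes its symbols from its own stochastic gradients, the broadcasts so far, and private or shared randomness. The server computes the next model, and any further downlink message, from its observations and its private or shared randomness. The gains are not revealed to either side. EFOBDA is such a scheme.

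\subsection{Basic Assumptions}
{\bf Assumption 1} (\emph{Loss}) $\nabla F$ is $L$-Lipschitz and $F({\bf 0})-\inf F\le\Delta$. In particular, $\|\nabla F({\bf 0})\|^2\le2L\Delta$.

{\bf Assumption 2} (\emph{Stochastic gradients}) Each stochastic gradient is a function of the current model and a fresh independent sample. For some $p\in(1,2]$, conditionally on the past,
\[
\E\,{\bf g}_k^{(t)}=\nabla F(\w^{(t)}),\qquad \E\|{\bf g}_k^{(t)}-\nabla F(\w^{(t)})\|^p\le\sigma^p .
\]

{\bf Assumption 3} (\emph{Misalignment}) The gains split as $a=b+d$. The \emph{fading} process $b$ is independent of the samples, the noise and the randomness of the scheme. The \emph{distortion} $d^{(t)}$ may be any function of the problem and of everything generated up to and including round $t$. For all $t$ and $i$,
\[
\E\Big[\frac1K\sum_k\big(b_k^{(t)}[i]-1\big)^2\,\Big|\,b^{(1)},\dots,b^{(t-1)}\Big]\le\rho^2,\qquad \frac1K\sum_k\big|d_k^{(t)}[i]\big|\le\delta .
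\]

The setting of \cite[Theorem 1]{liu} has $p=2$, $d=0$ and deterministic gains. Its assumptions of contractivity and bounded second moment are dropped here. Individual gains may be zero or negative. The distortion covers symbol-dependent effects such as amplifier asymmetry and deliberate sign flips. Schemes may know the constants in Assumptions 1--3 and $\sigma_z$.

For a target accuracy $\epsilon>0$, define, with $1/0=\infty$,
\begin{gather}
\nu=\frac{\rho^2}{K}+\frac{\sigma_z^2}{K^2},\qquad S=\Big(\frac\sigma\epsilon\Big)^{p/(p-1)},\qquad \ell=\ln\Big(2+\min\Big\{K,S,\frac1{K\nu}\Big\}\Big),\notag\\
\Lambda=1+\nu+(\nu S^2)^{1/3}+\Big(\delta+\frac1K\Big)S.\label{eq:Lambda}
\end{gather}

\section{One-Bit Aggregation with Restarted Error Feedback}
Throughout this section $\rho+\delta\le1-\kappa$ for some $\kappa>0$.

\subsection{Transceiver Design}
The encoder uses the error-feedback recursion of EFOBDA, restarted from a random state. Given $v\in[-1,1]$ and a length $m$, draw $e_0$ uniformly from $[-1,1)$ and compute
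\begin{equation}\label{eq:ef}
x_n=\sgn(v+e_{n-1}),\qquad e_n=v+e_{n-1}-x_n,\qquad n=1,\dots,m,
\end{equation}
where $\sgn(0)=1$. A \emph{block} for $v$ consists of these symbols in a uniformly random order.

The \emph{codeword} of $v$ consists of blocks $0,1,\dots,B$, of lengths $m_0=B\ge4$ and $m_1=\dots=m_B=4$, each made with fresh private randomness. Block $j$ encodes $v_j$, where
\[
v_0=v,\qquad v_{j+1}=\frac{m_j}2(v_j-\bar x_j),
\]
and $\bar x_j$ is the average symbol of block $j$. Each position $t$ in block $j$ has the weight $c_t=2^{-j}/B$.

The parameters of the scheme are
\[
B=\lceil C_1(\Lambda+\ell)\rceil,\quad \alpha=\min\Big\{1,\frac\Lambda S\Big\},\quad \tau_{\min}=\frac\epsilon\alpha,\quad \eta=\frac{\kappa}{120L},\quad A=\frac{10^6}{\kappa^2},
\]
where $C_1$ is the constant of Lemma~\ref{lem:err} below. Time is divided into frames of $7B$ rounds. During a frame the model $\w$ and a broadcast scale $\tau$ are fixed. The first scale is $\max\{\tau_{\min},\sqrt{2L\Delta}\}$. Each frame uses a fresh Haar-distributed orthogonal matrix ${\bf R}$, drawn from shared randomness, and has three phases.
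\begin{enumerate}
\item \emph{Sampling} ($B$ rounds). Device $k$ averages $B$ stochastic gradients to obtain ${\bf m}_k$. The symbols sent in this phase are ignored.
\item \emph{Aggregation} ($5B$ rounds). On sub-channel $i$, device $k$ sends the codeword of $\tanh\big(\sqrt q\,({\bf R}{\bf m}_k)[i]/\tau\big)$. The server forms ${\bf Y}=K^{-1}\sum_t c_t{\bf y}^{(t)}$.
\item \emph{Scale vote} ($B$ rounds). Device $k$ repeats the symbol $\sgn(\|{\bf m}_k\|-2A\tau)$ on every sub-channel. The server sets $\tilde\tau=2\tau$ if the sum of $y^{(t)}[1]$ over this phase is positive, and $\tilde\tau=\tau/2$ otherwise.
\end{enumerate}
The next model and scale are
\begin{equation}\label{eq:update}
\w'=\w-\frac{\eta\tau}{\sqrt q}{\bf R}^{\sf T}{\bf Y},\qquad \tau'=\max\{\tau_{\min},\ \tilde\tau,\ L\|\w'-\w\|\}.
\end{equation}

The random restart makes every symbol unbiased. The shuffle prevents time-varying gains from resonating with the quantization error. The vote lets the scale follow the gradient, which removes the need for a gradient bound. Several ingredients are classical. Recursion \eqref{eq:ef} is a sigma-delta modulator, and re-encoding its residual follows multistage sigma-delta modulation \cite{cwg}. Random rotation before quantization appears in \cite{suresh}, zooming quantizers in \cite{zoom}, and the adaptation of a clipping level by binary reports in \cite{andrew}.

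\subsection{Gradient Error Analysis}
The first lemma describes one codeword sent through arbitrary fixed gains.

\begin{lemma}\label{lem:code}
The codeword $(x_t)_{t\le5B}$ of $v\in[-1,1]$ is well defined, $\sum_tc_t\le1+4/B$, and $\sum_tc_t^2\le2/B$. For fixed reals $b_t$, let $X=\sum_tc_tb_tx_t$, and let $\bar b$ be the average of $b_t$ over block $0$. Then
\[
\E X=\bar b\,v,\qquad \operatorname{Var}X\le\frac{12}B\Big(4^{-B}+\sum_tc_t(b_t-1)^2\Big).
\]
\end{lemma}
\emph{Proof:} See Appendix B.

The second lemma describes one frame, conditionally on everything before it. Write $G=\|\nabla F(\w)\|$ and $\gamma_i=\sqrt q\,({\bf R}\nabla F(\w))[i]/\tau$.

\begin{lemma}\label{lem:err}
There is $C_1\ge8/\kappa$, depending only on $\kappa$ and $p$, for which the following hold.
\begin{enumerate}
\item[(a)] $Y[i]=\mu_i\tanh\gamma_i+D_i+E_i$, where $\mu_i$ is independent of ${\bf R}$ and
\[
\E\mu_i\ge1-\rho,\quad \E\mu_i^2\le4,\quad |D_i|\le\delta\Big(1+\frac4B\Big),\quad \E E_i^2\le\Big(\frac{\kappa\alpha}{240}\Big)^2.
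\]
\item[(b)] If $G\le A\tau$, then $\Pr(\tilde\tau=2\tau)\le0.01$. If $G\ge3A\tau$, then $\Pr(\tilde\tau=\tau/2)\le0.01$.
\end{enumerate}
\end{lemma}
\emph{Proof:} See Appendix C.

The mean misalignment, which produces the floor \eqref{eq:floor}, appears here as the factor $\mu_i$. It rescales the useful signal and adds no bias at a stationary point.

\subsection{Convergence Analysis}
\begin{theorem}\label{th:up}
Let Assumptions 1--3 hold with $\rho+\delta\le1-\kappa$. There is $C$, depending only on $\kappa$ and $p$, such that for every $q$ and every $0<\epsilon^2\le L\Delta$, the scheme above, tuned to a suitable constant multiple of $\epsilon$, has $\mathcal E_T\le\epsilon^2$ whenever
\[
T\ge C\,\frac{L\Delta}{\epsilon^2}\,(\Lambda+\ell).
\]
\end{theorem}
\emph{Proof:} See Appendix A.

{\bf Remark 1} (\emph{Power control is not needed for convergence}) Suppose the gains are independent across rounds and have a common law with mean $M_1>0$ and finite second moment $M_2$. Multiplying the received signal by $M_1/M_2$ gives $\rho^2=1-M_1^2/M_2<1$. For Rayleigh fading with phase compensation and constant power, $\rho^2=1-\pi/4$. Likewise, any gains confined to a known compact interval in $(0,\infty)$ can be rescaled to satisfy the hypothesis, even if they are adversarial.

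\section{Optimality}
\subsection{Problem Formulation}
Let $\mathcal E_T^*$ be the supremum over $q$ of the minimax value of $\mathcal E_T$. The infimum is over all one-bit schemes, and the inner supremum is over all losses, stochastic gradients and gains that satisfy Assumptions 1--3. Since a device may encode its whole history and react to feedback, a lower bound on $\mathcal E_T^*$ has to limit the information that passes through \eqref{eq:mac}.

\subsection{Optimal Rate}
\begin{theorem}\label{th:low}
There is $c>0$, depending only on $p$, with the following property. Let $\epsilon^2\le cL\Delta$, let
\[
T\le c\,\frac{L\Delta}{\epsilon^2}\,\Lambda,
\]
and let $q$ be sufficiently large in terms of the other parameters. For every one-bit scheme there is an instance satisfying Assumptions 1--3 on which, with probability at least $1/2$, $\|\nabla F(\w^{(t)})\|\ge2\epsilon$ for all $t\le T+1$. In this instance the fading gains are i.i.d.\ $\mathcal N(1,\rho^2)$, and the distortion affects at most $\delta K/2$ devices per round.
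\end{theorem}
\emph{Proof:} See Appendix D.

For fixed $\kappa$ and $p$, the two theorems differ only by the additive term $\ell\le\ln(2+\min\{K,\rho^{-2}\})$. They agree up to constants if $\rho$ is bounded away from zero, if $\sigma_z^2\ge K$, if $S\le1$, or if $S\ge K\ln(2+K)$. The last case includes all sufficiently small $\epsilon$ when $\sigma>0$.

\begin{corollary}\label{cor}
Let $p=2$, $\rho+\delta\le1-\kappa$, $\ell_0=\ln(2+\min\{K,1/(K\nu)\})$, and
\[
\mathcal R_T=\sigma\sqrt{\Big(\delta+\frac1K\Big)\frac{L\Delta}T}+(\nu\sigma^4)^{1/5}\Big(\frac{L\Delta}T\Big)^{3/5}+(1+\nu)\frac{L\Delta}T .
\]
Then, with $c>0$ absolute and $C$ depending only on $\kappa$,
\[
c\min\{L\Delta,\mathcal R_T\}\le\mathcal E_T^*\le C\min\Big\{L\Delta,\ \mathcal R_T+\ell_0\frac{L\Delta}T\Big\}.
\]
\end{corollary}
\emph{Proof:} Put $S=\sigma^2/\epsilon^2$ in \eqref{eq:Lambda}. For the upper bound, apply Theorem~\ref{th:up} with $\epsilon^2$ a large multiple of $\mathcal R_T+\ell_0L\Delta/T$. If this exceeds $L\Delta$, stay at the origin instead. For the lower bound, take $\epsilon^2$ to be a small multiple of $\min\{L\Delta,\mathcal R_T\}$. The largest term of $\mathcal R_T$ then yields the condition on $T$ in Theorem~\ref{th:low}. \hfill$\square$

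{\bf Remark 2} (\emph{The misalignment condition is necessary}) If $\rho+\delta\ge1$, then $a\equiv0$ is admissible. The server cannot distinguish the two losses $\frac L2\|\w\pm{\bf v}\|^2$ with $\frac L2\|{\bf v}\|^2=\Delta$. Their squared gradient norms average to at least $2L\Delta$ at every point, so $\mathcal E_T^*\ge2L\Delta$. Nor can the bound $\rho^2<1$ be imposed only on average over the whole horizon. The first $\lfloor\rho^2T\rfloor$ rounds could then be erased, forcing an error of at least $2L\Delta\lfloor\rho^2T\rfloor/T$.

{\bf Remark 3} (\emph{Byzantine devices}) Take $p=2$, $\rho=\sigma_z=0$ and $\delta=2\varphi$ with $\varphi<1/2$. This covers an adversary who sees all symbols and controls a different set of at most $\varphi K$ devices in each round. Corollary~\ref{cor} gives the leading term $\sigma\sqrt{(\varphi+1/K)L\Delta/T}$ of \cite{history,shi}, although the server sees only sums of bits. So variance reduction does survive adversarial workers for a suitable one-bit scheme. We make no claim about majority voting itself.

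\section{Conclusion}
Signal misalignment causes no error floor in one-bit Air-FEEL as long as $\rho+\delta<1$. With finite gradient variance, fading acts like additional channel noise and costs a $T^{-3/5}$ term, while symbol-dependent distortion limits the effective number of devices to $1/\delta$. Both costs are unavoidable.

Some questions remain open. We do not know whether $\ell$ is necessary on nearly ideal channels. Our constants are large, and their dependence on $\kappa$ is not optimized. The lower bound is for high dimension, for devices that transmit in every round, and for gradients evaluated at the broadcast model. As in the analysis of \cite{liu}, all devices estimate the same gradient.

\appendices
\section{Proof of Theorem \ref{th:up}}
Here $C$ denotes constants that depend only on $\kappa$ and $p$. From \eqref{eq:Lambda}, $\Lambda\ge\nu$, $\Lambda^3\ge\nu S^2$ and $\Lambda\ge(\delta+1/K)S$. Hence
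\begin{equation}\label{eq:alpha}
\delta\le\alpha,\qquad 1/K\le\alpha,\qquad \nu/\Lambda\le\alpha^2,\qquad \alpha S\le\Lambda .
\end{equation}
In statements about one frame, expectations are conditional on the past. Sums over $f$ run over frames $1,\dots,n$ and use full expectations.

\emph{Step 1: descent.} Let $h_i=\gamma_i\tanh\gamma_i$ and $H=\E h_i$, which does not depend on $i$. Put $P=\tau^2H$ and $r=G/\tau$. The variable $\gamma_i$ has the law of $rU$, where $\E U^2=1$ and $\E U^4\le3$. The Paley--Zygmund inequality gives $\Pr(|U|\ge1/2)\ge3/16$. Since $\tanh x\ge\frac34\min\{x,1\}$ for $x\ge0$,
\begin{equation}\label{eq:huber}
\min\{r^2,r\}\le30H,\qquad\text{that is,}\qquad \min\{G^2,\tau G\}\le30P .
\end{equation}

Let $\delta'=\delta(1+4/B)$. Then $\delta'\le2\alpha$ and $1-\rho\ge\delta'+\kappa/2$. For $x\ge0$ we have $x\le\tanh x/(1-\tanh^2x)$, and so $x(1-\tanh x)\le\sqrt{x\tanh x}$. Therefore
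\[
(1-\rho)h_i-\delta'|\gamma_i|\ge\frac\kappa2h_i-\delta'\sqrt{h_i}\ge\frac\kappa4h_i-\frac{4\alpha^2}\kappa .
\]
Also, $\alpha r\le\min\{r^2,r\}+\alpha^2$ because $\alpha\le1$. Lemma~\ref{lem:err}(a), the Cauchy--Schwarz inequality and \eqref{eq:huber} now give
\[
\E[\gamma_iY[i]]\ge\frac\kappa4H-\frac{4\alpha^2}\kappa-\frac{\kappa\alpha r}{240}\ge\frac\kappa8H-\frac{5\alpha^2}\kappa .
\]
As $\tanh^2\gamma_i\le\min\{1,h_i\}$, we also have
\[
\E Y[i]^2\le3\big(4\E\tanh^2\gamma_i+5\alpha^2\big)\le\min\{27,\ 15(H+\alpha^2)\}.
\]
By \eqref{eq:update}, $\langle\nabla F(\w),\w'-\w\rangle=-\eta\tau^2q^{-1}\sum_i\gamma_iY[i]$ and $\|\w'-\w\|^2=\eta^2\tau^2q^{-1}\sum_iY[i]^2$. Smoothness and $L\eta=\kappa/120$ yield
\[
\E F(\w')-F(\w)\le-\eta\Big(\frac\kappa{16}P-\frac6\kappa\alpha^2\tau^2\Big).
\]
The scaled step $s=L\|\w'-\w\|$ satisfies
\begin{equation}\label{eq:step}
\E s^2\le\min\{\tau^2/100,\ P+\alpha^2\tau^2\}.
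\end{equation}
By induction, the scales and models have finite second moments, and $P\le G^2$. We may therefore sum over frames to get
\begin{equation}\label{eq:sumP}
\sum_f\E P_f\le\frac{1920}{\kappa^2}\Big(L\Delta+\alpha^2\sum_f\E\tau_f^2\Big).
\end{equation}

\emph{Step 2: the scale is not too large.} We have $\tau'^2\le\tau_{\min}^2+\tilde\tau^2+s^2$. By Lemma~\ref{lem:err}(b), \eqref{eq:step} and \eqref{eq:huber},
\[
\E\tau'^2\le\tau_{\min}^2+0.3\tau^2+4\tau^2{\bf 1}\{G>A\tau\}\le\tau_{\min}^2+\frac{\tau^2}2+\frac{120}AP .
\]
Hence $\sum_f\E\tau_f^2\le2\tau_1^2+2n\tau_{\min}^2+(240/A)\sum_f\E P_f$. Insert this in \eqref{eq:sumP}. We have $(1920/\kappa^2)(240/A)\le1/2$, $\alpha\tau_{\min}=\epsilon$ and $\alpha^2\tau_1^2\le2L\Delta$, so
\begin{equation}\label{eq:both}
\sum_f\E\big[P_f+\alpha^2\tau_f^2\big]\le C(L\Delta+n\epsilon^2).
\end{equation}

\emph{Step 3: the scale is not too small.} Let $\Phi=G^3/\tau$. Since $G'\le G+s$ and $\tau'\ge\max\{\tilde\tau,s\}$,
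\[
\Phi'\le(G+s)^2\Big(\frac G{\tilde\tau}+1\Big)\le\Big(\frac98G^2+9s^2\Big)\Big(\frac G{\tilde\tau}+1\Big).
\]
Suppose $G\ge3A\tau$. Then $G/\tilde\tau+1\le3G/\tau$ always, and $\E[G/\tilde\tau+1]\le0.6\,G/\tau$ by Lemma~\ref{lem:err}(b). With \eqref{eq:step} this gives $\E\Phi'\le0.675\Phi+0.27G\tau\le\frac34\Phi$. If instead $G<3A\tau$, then $G/\tilde\tau+1\le6A+1$, and $G^2\le90AP$ by \eqref{eq:huber}. In both cases
\[
\E\Phi'\le\tfrac34\Phi+C(P+\alpha^2\tau^2).
\]
Since $\Phi_1\le2L\Delta$, \eqref{eq:both} implies $\sum_f\E\Phi_f\le C(L\Delta+n\epsilon^2)$. Finally, $G^2\le30P$ if $G\le\tau$, and $G^2\le\Phi$ otherwise. Thus
\[
\sum_f\E G_f^2\le C(L\Delta+n\epsilon^2).
\]

Let $T\ge7BL\Delta/\epsilon^2$ and $n=\lceil T/(7B)\rceil$, completing the last frame with ideal gains if necessary. Then $n\ge L\Delta/\epsilon^2$ and $7Bn\le2T$, so $\mathcal E_T\le(2/n)\sum_f\E G_f^2\le C_2\epsilon^2$ for some $C_2=C_2(\kappa,p)\ge1$. Replacing $\epsilon$ by $\epsilon/\sqrt{C_2}$ changes $\Lambda+\ell$ by at most a constant factor, which proves the theorem. \hfill$\square$

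\section{Proof of Lemma \ref{lem:code}}
In \eqref{eq:ef}, $e_n\in[-1,1)$ and $e_n\equiv e_{n-1}+v+1\pmod2$. So every $e_n$ is uniform on $[-1,1)$, and $\E x_n=v$. Moreover $|\sum_nx_n-mv|=|e_0-e_m|\le2$. It follows that $|v_j|\le1$ for all $j$, and $\E v_j=0$ for $j\ge1$. The symbols thus have mean $v$ in block $0$ and mean zero in later blocks, which gives $\E X=\bar bv$. The bounds on the weights are geometric sums.

Iterating $v_j=\bar x_j+2v_{j+1}/m_j$ gives $\sum_tc_tx_t=v-2^{1-B}v_{B+1}/B$. Therefore
\[
X=\Big(v-\frac{2^{1-B}}Bv_{B+1}\Big)+\sum_{t\le B}c_t(b_t-1)x_t+\sum_{t>B}c_t(b_t-1)x_t .
\]
The first term has variance at most $4\cdot4^{-B}/B$.

The symbols of block $0$ are exchangeable. Their covariance matrix has the eigenvalue $\operatorname{Var}(\sum_{t\le B}x_t)/B\le4/B$ along the all-ones vector. Its other $B-1$ eigenvalues are equal, and its trace is at most $B$. All eigenvalues are thus at most $2$, and the second term has variance at most $(2/B)\sum_{t\le B}c_t(b_t-1)^2$.

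By the Cauchy--Schwarz inequality, the square of the third term is at most $(4/B)\sum_{t>B}c_t(b_t-1)^2$. The variance of $X$ is at most three times the sum of these three bounds. \hfill$\square$

\section{Proof of Lemma \ref{lem:err}}
Conditionally on the past, the fading of the frame is independent of its samples, noise and encoder randomness, and it still satisfies Assumption 3. In particular, $K^{-1}\sum_k\E\,b_k^{(t)}[i]^2\le(1+\rho)^2\le4$.

Let $\boldsymbol\xi_k={\bf m}_k-\nabla F(\w)$. The von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum_jX_j|^p\le2\sum_j\E|X_j|^p$ for independent centered real variables and $1\le p\le2$. It extends to Euclidean norms by averaging over Gaussian projections. With $\tau\ge\epsilon/\alpha$ and \eqref{eq:alpha}, it gives
\begin{equation}\label{eq:lam}
\frac{\E\|\boldsymbol\xi_k\|^p}{\tau^p}\le2\alpha\Big(\frac{\alpha S}B\Big)^{p-1}\le\lambda:=2\alpha C_1^{1-p}.
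\end{equation}

(a) Fix $i$ and omit it. Let $\zeta_k=\sqrt q\,({\bf R}\boldsymbol\xi_k)[i]/\tau$. Let $X_k$ and $\bar b_k$ be as in Lemma~\ref{lem:code} for the codeword and the fading of device $k$. Define
\[
\mu=\frac1K\sum_k\bar b_k,\qquad D=\frac1K\sum_{t,k}c_td_k^{(t)}x_k^{(t)} .
\]
The claims about $\mu$ and $D$ follow from Assumption 3 and Lemma~\ref{lem:code}. The remainder $E_i$ is the sum of
\begin{gather*}
E'=\frac1K\sum_k\bar b_k\big(\tanh(\gamma+\zeta_k)-\tanh\gamma\big),\\
E''=\frac1K\sum_k\big(X_k-\bar b_k\tanh(\gamma+\zeta_k)\big),\qquad E'''=\frac1K\sum_tc_tz^{(t)}.
\end{gather*}

Let $n_k=\E[|\zeta_k|^p\mid{\bf R}]$. If $U/\sqrt q$ is a coordinate of a uniform unit vector, then $\E|U|^{2p}\le3$. Minkowski's inequality and \eqref{eq:lam} therefore give $\E n_k^2\le3\lambda^2$. Since $0\le\tanh'\le1$ and $|\tanh''|\le1$,
\begin{align*}
|\tanh(\gamma+\zeta)-\tanh\gamma-\zeta\tanh'\gamma|&\le\min\{|\zeta|,\zeta^2\}\le|\zeta|^p,\\
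(\tanh(\gamma+\zeta)-\tanh\gamma)^2&\le\min\{\zeta^2,4\}\le2|\zeta|^p .
\end{align*}
Given ${\bf R}$ and the fading, the $\zeta_k$ are independent and centered. The $k$-th summand of $E'$ then has mean at most $|\bar b_k|n_k$ in absolute value, and second moment at most $2\bar b_k^2n_k$. Hence
\[
\E E'^2\le\frac1K\sum_k\E\bar b_k^2\,\E n_k^2+\frac2{K^2}\sum_k\E\bar b_k^2\,\E n_k\le12\lambda^2+\frac{14\lambda}K .
\]
Given also the samples, the summands of $E''$ are independent and centered. Lemma~\ref{lem:code} yields
\[
\E E''^2\le\frac{12(4^{-B}+2\rho^2)}{KB},\qquad \E E'''^2\le\frac{2\sigma_z^2}{K^2B}.
\]
As $B\ge2\ell$, we have
\[
4^{-B}\le e^{-2\ell}\le\max\{K^{-2},\ (2+S)^{-2},\ K\nu\}\le\alpha^2+K\nu .
\]
Together with \eqref{eq:alpha} and $B\ge C_1\Lambda$, these bounds show that $\E E_i^2$ is at most an absolute constant times $C_1^{1-p}\alpha^2$. This proves (a) for large $C_1$.

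(b) Let $V=-1$ if $G\le A\tau$, and $V=1$ if $G\ge3A\tau$. The vote $V_k$ of device $k$ differs from $V$ only if $\|\boldsymbol\xi_k\|\ge A\tau$. By \eqref{eq:lam}, this has probability at most $\lambda$. On sub-channel $1$, with $t$ ranging over the voting rounds and $\mu^{(t)}=K^{-1}\sum_kb_k^{(t)}$,
\[
\frac V{KB}\sum_ty^{(t)}\ge\frac1B\sum_t\mu^{(t)}-\delta-\frac2{KB}\sum_{t,k}|b_k^{(t)}|{\bf 1}\{V_k\ne V\}-\frac1{KB}\Big|\sum_tz^{(t)}\Big| .
\]
Given the earlier fading, $\mu^{(t)}$ has mean at least $1-\rho$ and variance at most $1$. Its deviations from these conditional means are orthogonal. The right side is therefore at least $\kappa-W$, where $W\ge0$ and
\[
\E W\le B^{-1/2}+4\lambda+\sqrt{\nu/B}\le2C_1^{-1/2}+8C_1^{1-p}.
\]
For large $C_1$, Markov's inequality gives $\Pr(W\ge\kappa)\le0.01$. \hfill$\square$

\section{Proof of Theorem \ref{th:low}}
We use a chain of random hidden directions, as in \cite{carmon}, and an oracle that reveals the next direction only rarely, as in \cite{arjevani} and, for heavy tails, \cite{zhang}. Letting an adversary suppress rare samples is a standard idea in robust estimation; see, e.g., \cite{history}. In the chain of \cite{carmon}, a long vector weakly correlated with the next direction is enough to advance, and such a vector may be described with far fewer than $q$ bits. We therefore construct a chain in which each step requires order $q$ bits.

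Let $\bu_1,\dots,\bu_N\in\mathbb R^q$ be orthonormal and $R_0=1200\sqrt N$. For $0\le j\le N$, let $Q_j$ be the closed ball of radius $50$ around ${\bf o}_j=200(\bu_1+\dots+\bu_j)$. These balls are disjoint.

\begin{lemma}\label{lem:chain}
There are an absolute constant $C_0$ and smooth functions $f_0,\dots,f_N$, with $f_j$ determined by $N$ and $\bu_1,\dots,\bu_j$, such that:
\begin{enumerate}
\item[(a)] $\nabla f_N$ is $C_0$-Lipschitz, $f_N({\bf 0})-\inf f_N\le C_0N$, and $\|\nabla f_j-\nabla f_{j-1}\|\le C_0$ everywhere.
\item[(b)] $\|\nabla f_N\|\ge1$ outside $Q_N$.
\item[(c)] Suppose $\w\notin Q_j$, and either $\|\w\|>2R_0$ or $\langle\bu_i,\w\rangle<1$ for all $i>j$. Then $\nabla f_i(\w)=\nabla f_j(\w)$ for all $i\ge j$.
\end{enumerate}
\end{lemma}
\emph{Proof:} See Appendix E.

We use two standard facts. First, if $\bu$ is uniform on the unit sphere of an $n$-dimensional subspace and ${\bf v}\ne{\bf 0}$ is fixed, then \cite{ball}
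\begin{equation}\label{eq:cap}
\Pr(\langle\bu,{\bf v}\rangle\ge\theta\|{\bf v}\|)\le e^{-n\theta^2/2},\qquad\theta>0 .
\end{equation}
Second, for probability laws $\mathbb P,\mathbb Q$ and an event $\mathcal A$, the data processing inequality gives
\begin{equation}\label{eq:fano}
\mathbb P(\mathcal A)\ln\frac1{\mathbb Q(\mathcal A)}\le{\rm KL}(\mathbb P\|\mathbb Q)+\ln2 .
\end{equation}

\emph{Step 1: loss and oracle.} Draw the orthonormal frame uniformly at random, and set
\[
N=\Big\lfloor\frac{L\Delta}{4C_0^2\epsilon^2}\Big\rfloor,\qquad \pi=\min\Big\{1,\frac{(4C_0)^{p/(p-1)}}S\Big\}.
\]
For small $c$ we have $N\ge1$. Given $j$ and $\w$, let $l$ be the largest index in $\{1,\dots,j\}$ with $\nabla f_l(\w)\ne\nabla f_{l-1}(\w)$. For a coin $\beta\sim{\rm Bernoulli}(\pi)$, define
\[
O_j(\w,\beta)=\nabla f_{l-1}(\w)+\frac\beta\pi\big(\nabla f_l(\w)-\nabla f_{l-1}(\w)\big).
\]
If there is no such index, put $O_j(\w,\beta)=\nabla f_0(\w)$. The mean of $O_j$ is $\nabla f_j(\w)$. Its centered $p$-th moment is at most $2C_0^p\pi^{1-p}$, and is zero if $\pi=1$. Thus the loss
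\[
F(\w)=\frac{4C_0\epsilon^2}Lf_N\Big(\frac{L\w}{2C_0\epsilon}\Big),
\]
with stochastic gradients $2\epsilon\,O_N(L\w/(2C_0\epsilon),\beta)$ and independent coins, satisfies Assumptions 1 and 2. From now on we work in rescaled coordinates, with $f_N$ and $O_N$. By Lemma~\ref{lem:chain}(b), it suffices to show that with probability at least $1/2$ no model up to round $T+1$ lies in $Q_N$. Averaging then provides a fixed frame. Extend the scheme arbitrarily beyond round $T$.

\emph{Step 2: gains.} Let the $b_k^{(t)}[i]$ be i.i.d.\ $\mathcal N(1,\rho^2)$. Divide time into stages. Stage $1$ starts in round $1$. For $j\le N$, stage $j+1$ starts in the first round after the start of stage $j$ whose model lies in $Q_j$.

Call a device \emph{informed} if one of its coins so far in the current stage equals $1$. Let $\tilde x_k^{(t)}[i]$ be the symbol that device $k$ would send if all these coins were $0$, with the same broadcasts, earlier samples and scheme randomness. For an uninformed device, $\tilde x=x$. If at most $\delta K/2$ devices are informed, set $d=\tilde xx-1\in\{0,-2\}$ entrywise, so that $dx=\tilde x-x$. Otherwise, and in stage $N+1$, set $d=0$. Assumption 3 holds. Because the symbols are $\pm1$, in stages $1,\dots,N$ we have
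\begin{equation}\label{eq:shift}
{\bf y}^{(t)}=\sum_k\tilde{\bf x}_k^{(t)}+{\bf h}^{(t)}+{\bf n}^{(t)},
\end{equation}
where ${\bf n}^{(t)}\sim\mathcal N({\bf 0},K^2\nu{\bf I})$ is independent of the frame, the past and the current symbols. The shift ${\bf h}^{(t)}$ vanishes if at most $\delta K/2$ devices are informed. In all cases its entries are bounded in absolute value by twice the number of informed devices.

\emph{Step 3: an idealized run.} Modify the experiment by using $O_j$ in place of $O_N$ during stage $j\le N$, for both the actual symbols and the symbols $\tilde x$. In this run, a model computed at the end of a round of stage $j$ is independent of $\bu_{j+1},\dots,\bu_N$ given $\bu_1,\dots,\bu_j$. Let $\mathcal B$ be the event that some such model $\w^{(t+1)}$, $t\le T$, has norm at most $2R_0$ and $\langle\bu_i,\w^{(t+1)}\rangle\ge1$ for some $i>j$. By \eqref{eq:cap}, for large $q$,
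\[
\Pr(\mathcal B)\le NT\,e^{-(q-N)/(8R_0^2)}\le0.1 .
\]
No model broadcast in stage $j$ lies in $Q_j$, since the first lies in $Q_{j-1}$ and a later one in $Q_j$ would start a new stage. Outside $\mathcal B$, Lemma~\ref{lem:chain}(c) therefore gives $O_j=O_N$ at these models, up to round $T+1$. By induction, the idealized and true runs coincide until then. Moreover, none of these models lies in $Q_N$, because points of $Q_N$ have norm at most $2R_0$ and $\langle\bu_N,\w\rangle\ge150$. It remains to show that the idealized run is unlikely to reach stage $N+1$ by round $T+1$.

\emph{Step 4: each stage is long.} Put $c_1=10^{-5}$ and
\[
M=\max\Big\{1,\ \nu,\ \Big(\frac\nu{\pi^2}\Big)^{1/3},\ \frac\delta\pi,\ \frac1{K\pi}\Big\},\qquad m=\lfloor c_1M\rfloor .
\]
Call a stage \emph{short} if it lasts at most $m$ rounds. We claim that stage $j\le N$, given that it starts, is short with probability at most $0.1$. This is trivial if $m=0$, so let $m\ge1$.

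Let the stage start in round $t_0$. Continue it for $m$ rounds whether or not $Q_j$ is hit, which does not change the probability of a hit. Let $Z$ be the number of devices informed after these rounds. By Markov's inequality,
\begin{equation}\label{eq:Z}
Z\le20K\min\{1,\pi m\}
\end{equation}
with probability at least $0.95$. Condition on coins of these rounds that satisfy \eqref{eq:Z}, on $\bu_1,\dots,\bu_{j-1}$, on the randomness of the scheme, and on the history before round $t_0$. Then $\bu_j$ is uniform on the unit sphere of a subspace of dimension at least $q-N$.

Let $I_t={\bf 1}\{\nabla f_j(\w^{(t)})\ne\nabla f_{j-1}(\w^{(t)})\}$. The answer $O_j(\w^{(t)},0)$ equals $\nabla f_{j-1}(\w^{(t)})$ if $I_t=1$, and $O_{j-1}(\w^{(t)},0)$ if $I_t=0$. Hence $\tilde{\bf x}_k^{(t)}$ is a function of $I_{t_0},\dots,I_t$ and the earlier channel outputs, and this function does not involve $\bu_j$.

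Let $\mathbb P$ be the joint law of $\bu_j$ and the $m$ pairs $(I_t,{\bf y}^{(t)})$. Let $\mathbb Q$ be the law under which $\bu_j$ has the same marginal, the $I_t$ are independent fair bits, and ${\bf y}^{(t)}$ follows \eqref{eq:shift} with zero shift. Under $\mathbb Q$ the pairs are independent of $\bu_j$. There are two cases.

If $M=\delta/\pi$ or $M=1/(K\pi)$, then \eqref{eq:Z} gives $Z\le\delta K/2$ or $Z=0$. All shifts vanish, and ${\rm KL}(\mathbb P\|\mathbb Q)\le m\ln2$.

Otherwise $M=\nu$ or $M=(\nu/\pi^2)^{1/3}$. Then $\nu>0$ and $m\min\{1,\pi m\}^2\le c_1\nu$. The chain rule gives
\[
{\rm KL}(\mathbb P\|\mathbb Q)\le m\ln2+\frac{mq(2Z)^2}{2K^2\nu}\le m\ln2+800c_1q .
\]

If $\w\in Q_j$, then ${\bf v}=(\w-{\bf o}_{j-1})/200$ satisfies $\|{\bf v}-\bu_j\|\le1/4$, and so $\langle\bu_j,{\bf v}\rangle\ge\sqrt{15/16}\,\|{\bf v}\|>0$. By \eqref{eq:cap}, the event that one of $\w^{(t_0+1)},\dots,\w^{(t_0+m)}$ lies in $Q_j$ has $\mathbb Q$-probability at most $me^{-(q-N)/4}$. By \eqref{eq:fano}, its $\mathbb P$-probability is at most
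\[
\frac{(m+1)\ln2+0.008\,q}{(q-N)/4-\ln m}\le0.05
\]
for large $q$. This proves the claim.

\emph{Step 5: conclusion.} Suppose $T<N(m+1)/2$. If stage $N+1$ starts by round $T+1$, more than $N/2$ stages are short. The expected number of short stages is at most $N/10$, so this has probability at most $0.2$. Adding $\Pr(\mathcal B)$ leaves a total below $1/2$. Finally, $m+1\ge c_1M$, and $M$ is at least $\Lambda$ times a positive constant depending only on $p$. The hypothesis of the theorem therefore implies $T<N(m+1)/2$ when $c$ is small. \hfill$\square$

\section{Proof of Lemma \ref{lem:chain}}
Let $\chi$ be the convolution of $s\mapsto\min\{200,2(s-2)_+\}$ with a fixed smooth symmetric probability density supported in $[-1,1]$. Then $0\le\chi'\le2$. Also $\chi(s)=0$ for $s\le1$, $\chi(s)=2(s-2)$ on $[3,101]$, and $\chi(s)=200$ for $s\ge103$. Consequently,
\begin{equation}\label{eq:prof}
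s-\chi(s)\le2\ \text{ for }s\le200,\qquad |s-\chi(s)|<60\ \Rightarrow\ s\in(-60,64)\cup(140,260).
\end{equation}
Let $\psi(s)=\int_0^s\chi$, so that $0\le\psi(s)\le200|s|$. Fix a smooth $\Gamma:\mathbb R\to[0,1]$ with $\Gamma=1$ on $(-\infty,1]$, $\Gamma=0$ on $[2,\infty)$ and $|\Gamma'|\le2$. With $s_i=\langle\bu_i,\w\rangle$, define
\begin{gather*}
{\bf J}_j(\w)=\w-\sum_{i\le j}\chi(s_i)\bu_i,\qquad W_j(\w)=3\,\Gamma\Big(\frac{\|{\bf J}_j(\w)\|}{25}\Big)s_n,\\
f_j(\w)=\frac12\|\w\|^2-\Gamma\Big(\frac{\|\w\|}{R_0}\Big)\sum_{i\le j}\psi(s_i)-W_j(\w).
\end{gather*}
Here $n$ is the first index $i\le j$ with $s_i<100$, and $W_j(\w)=0$ if there is none.

(a) We have $\langle\bu_i,{\bf J}_j\rangle=s_i-\chi(s_i)$ for $i\le j$. By \eqref{eq:prof}, on the open set $\{\|{\bf J}_j\|<60\}$ the existence and the value of $n$ are locally constant, and $|s_n|\le64$. On the open set $\{\|{\bf J}_j\|>50\}$ we have $W_j=0$. So $W_j$ is smooth. The Jacobian of ${\bf J}_j$ has norm at most $1$, which gives
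\[
|W_j|\le192,\qquad \|\nabla W_j\|\le3+3\cdot\tfrac2{25}\cdot64\le19 .
\]
The second derivative of ${\bf J}_j$ along a unit vector has norm at most $\sup|\chi''|$, and the map ${\bf v}\mapsto\Gamma(\|{\bf v}\|/25)$ has gradient and Hessian bounded by absolute constants. Hence $\|\nabla^2W_j\|$ is bounded by an absolute constant.

The middle term of $f_j$ vanishes for $\|\w\|\ge2R_0$. For $\|\w\|\le2R_0$, the sum $\sum_{i\le j}\psi(s_i)$ has value at most $R_0^2/3$, gradient norm at most $200\sqrt N=R_0/6$, and Hessian norm at most $2$. The cutoff has gradient norm at most $2/R_0$ and Hessian norm $O(R_0^{-2})$. The middle term thus has gradient norm at most $5R_0/6$ and a Hessian bounded by an absolute constant. This proves the Lipschitz bound.

Next, $f_N({\bf 0})=0$ and
\[
f_N(\w)\ge\tfrac12\|\w\|^2-200\sqrt N\|\w\|-192\ge-20192N .
\]
The gradient of $\Gamma(\|\w\|/R_0)\psi(s_j)$ has norm at most $1000$, so $\|\nabla f_j-\nabla f_{j-1}\|\le1038$.

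For (b) and (c), observe that
\begin{equation}\label{eq:index}
\w\notin Q_j\ \text{ and }\ \|{\bf J}_j(\w)\|\le50\quad\Rightarrow\quad\text{the index $n$ exists.}
\end{equation}
Indeed, otherwise \eqref{eq:prof} gives $s_i>140$ for all $i\le j$. Then ${\bf J}_j=\w-{\bf o}_j$, and so $\w\in Q_j$.

(b) If $\|\w\|\ge R_0$, then $\|{\bf J}_N\|\ge5R_0/6>50$. So $W_N$ vanishes near $\w$, and $\|\nabla f_N\|\ge R_0/6\ge1$. If $\|\w\|<R_0$, then $\nabla f_N={\bf J}_N-\nabla W_N$. This has norm at least $6$ when $\|{\bf J}_N\|>25$. When $\|{\bf J}_N\|\le25$ and $\w\notin Q_N$, \eqref{eq:index} gives $\nabla W_N=3\bu_n$. Then \eqref{eq:prof} yields $\langle\bu_n,\nabla f_N\rangle=s_n-\chi(s_n)-3\le-1$.

(c) If $\|\w\|>2R_0$, all the functions equal $\frac12\|\cdot\|^2$ near $\w$. Otherwise $\chi(s_i)$ and $\psi(s_i)$ vanish near $\w$ for all $i>j$. For such $i$, the middle terms of $f_i$ and $f_j$ agree near $\w$, and so do ${\bf J}_i$ and ${\bf J}_j$. If $\|{\bf J}_j(\w)\|>50$, both $W_i$ and $W_j$ vanish near $\w$. If not, \eqref{eq:index} shows that both use the same index $n\le j$ near $\w$. In either case $f_i=f_j$ near $\w$. \hfill$\square$

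\end{document}
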